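# Label-noise Robust Logistic Regression without Independence: Sharp Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bootkrajang and Kabán bounded the generalisation error of label-noise robust logistic regression (rLR) by a term of order $B/\sqrt n$ and a confidence term, where $B$ is the product of the weight and input radii. Their proof needs an i.i.d. sample and a fixed matrix of flipping probabilities. We prove the same bound, up to a universal constant, for arbitrarily dependent data and with the flipping probabilities learned from the same sample. The standard theory for dependent data loses a factor $\log^{3/2}n$ here. We also determine, for every flipping matrix, the exact order of the worst-case uniform deviation. It contains an extra logarithmic factor, but only at hypotheses with large training loss. Finally, we show that Lipschitz contraction for sequential Rademacher complexity fails on the Euclidean ball, by a factor of exact order $\sqrt{\log n}$.

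**Keywords:** label noise, logistic regression, dependent data, sequential Rademacher complexity, generalisation error bounds.

## 1 Introduction

Guarantees for supervised learning usually rest on two premises: the labels are correct, and the examples are drawn independently from one distribution. The two often fail together. When labelling is expensive and unreliable, the next point to be labelled may be chosen in the light of earlier answers, and annotators may change their behaviour with what they have seen.

Robust logistic regression drops the first premise by including a matrix $\Gamma$ of flipping probabilities in the likelihood. For weights of norm at most $\lambda$, inputs of norm at most $R$ and a loss bounded by $c$, Theorem 1 of Bootkrajang and Kabán [4] says that an empirical risk minimiser (ERM) satisfies

$$L_D(h_S)\le L_S(h_S)+\frac{2\lambda R}{\sqrt n}+c\sqrt{\frac{\log(1/\delta)}{2n}} \tag{1}$$

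with probability at least $1-\delta$. The proof applies Lipschitz contraction of Rademacher averages [2] to a fixed loss and an i.i.d. sample. Later work on corrected losses and on this likelihood [12, 13, 17] also assumes independent observations.

For dependent data there are two main approaches. One assumes mixing and pays for the mixing time [10]. The other makes no assumption on the process, and compares the training error with the average of the conditional risks given the past [15, 8]. We follow the second. Its contraction inequality, due to Rakhlin, Sridharan and Tewari [14, 15], carries a factor $\log^{3/2}n$, whose necessity they left open. Block, Dagan and Rakhlin [3] removed the factor under growth conditions on the complexity of the class. The Euclidean ball is the critical case, in which the entropy integral diverges logarithmically. To our knowledge, no dimension-free bound of the order (1) was known for rLR in this setting.

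We prove one in Theorem 1, simultaneously for all $\Gamma$. Theorem 2 shows that its leading term is optimal for every $\Gamma$. Theorem 3 shows that it could not have been obtained by repairing the contraction inequality, since that inequality is false without a logarithm.

## 2 Robust Logistic Regression

Let $S=(z_1,\dots,z_n)$, where $z_t=(\mathbf x_t,\tilde y_t)$ takes values in $\mathcal Z=\{\mathbf x\in\mathbb R^m:\|\mathbf x\|_2\le R\}\times\{0,1\}$. **The joint law of $S$ is arbitrary.** We write $D_t$ for the conditional law of $z_t$ given $z_1,\dots,z_{t-1}$.

Let $\sigma(u)=1/(1+e^{-u})$, and let $\gamma_{jk}$ be the modelled probability that a true label $j$ is observed as $k$. The loss of the hypothesis $h=(\mathbf w,\Gamma)$ is

$$l(h,\mathbf x,k)=-\log\big(\gamma_{1k}\,\sigma(\mathbf w^T\mathbf x)+\gamma_{0k}\,\sigma(-\mathbf w^T\mathbf x)\big). \tag{2}$$

The class $\mathcal H$ consists of all $h$ such that $\|\mathbf w\|_2\le\lambda$ and $\Gamma$ is a stochastic matrix with no zero column. The data need not follow the model. The training error and the generalisation error are

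$$L_S(h)=\frac1n\sum_{t=1}^n l(h,z_t),\qquad L_D(h)=\frac1n\sum_{t=1}^n\int l(h,z)\,D_t(dz). \tag{3}$$

For an i.i.d. sample, $L_D$ is the usual risk appearing in (1).

Put $B=\lambda R>0$, and define

$$A_k=\Big|\log\frac{\gamma_{1k}}{\gamma_{0k}}\Big|\in[0,\infty],\qquad A=\max(A_0,A_1),\qquad \rho_\Gamma=\tanh(A/4)\le1 .$$

Let $c_\Gamma$ be the difference between the largest and smallest values of (2) over $|\mathbf w^T\mathbf x|\le B$ and $k\in\{0,1\}$. It is at most the constant $c$ in (1). Finally, for $h=(\mathbf w,\Gamma)$ put $h_0=(\mathbf 0,\Gamma)$ and

$$\mathcal E(h)=\max\big\{0,\ \min\{L_S(h)-L_S(h_0),\ L_D(h)-L_D(h_0)\}\big\}. \tag{4}$$

Thus $\mathcal E(h)=0$ whenever $\mathbf w$ fits the sample at least as well as the zero vector does. This holds for an ERM, whether $\Gamma$ is fixed or optimised. It also holds for every iterate of a monotone likelihood ascent in $\mathbf w$ started at zero.

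Throughout, $C$ denotes a universal constant whose value may change from line to line.

## 3 Results

### 3.1 Understanding the loss and the inputs via two decompositions

We begin with the shape of the loss. Let $g(u,k)$ be the value of (2) at $\mathbf w^T\mathbf x=u$ minus its value at $u=0$. Primes denote derivatives in $u$.

**Lemma 1.** *The following hold, with $\rho=\rho_\Gamma$.*

1. *$|g'|\le\rho$ and $|g''|\le\rho$.*
2. *$|g|\le A$ and $g\ge-\min(1,A)\ge-5\rho$.*
3. *If $A_k=A$, then $|g'(u,k)|\ge\rho/(2e)$ for $|u|\le1$. Hence $c_\Gamma\ge\rho\min(1,B)/e$.*

*Proof.* Factoring the larger of $\gamma_{0k},\gamma_{1k}$ out of (2) gives

$$g(u,k)=\psi_{A_k}(\pm u)-\psi_{A_k}(0),\qquad \psi_a(u)=\log(1+e^u)-\log(1+e^{u-a}), \tag{5}$$

where the sign depends only on $\Gamma$ and $k$. The derivative $\psi_a'(u)=\sigma(u)-\sigma(u-a)$ lies in $[0,\tanh(a/4)]$. Also $\psi_a''(u)=\psi_a'(u)\,(1-\sigma(u)-\sigma(u-a))$, so $|\psi_a''|\le\psi_a'$. This proves the first claim.

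The second follows from $0\le\psi_a\le a$, $\psi_a(0)\le\log2$ and $\tanh(a/4)\ge\min(1,a)/5$.

For the third, $|\psi_a''|\le\psi_a'$ gives $\psi_a'(u)\ge e^{-|u|}\psi_a'(0)$, and $\psi_a'(0)=\frac12\tanh(a/2)$. □

Next we turn to the inputs. In Lemmas 2–5 we take $R=\lambda=1$. For a sequence $f=(f_1,\dots,f_n)$ of functions on $\mathcal Z$, write $D_tf_t=\int f_t\,dD_t$, and define on each sample path

$$\Delta(f)=\frac1n\sum_t\big(D_tf_t-f_t(z_t)\big),\qquad \mu(f)=\frac1{2n}\sum_t\big(D_tf_t+f_t(z_t)\big),\qquad \|f\|_\mu^2=\mu(f^2).$$

A single function is identified with a constant sequence. Note that $\mu$ is a probability measure on $\{1,\dots,n\}\times\mathcal Z$ and that $|\Delta(f)|\le2\mu(|f|)$. We call $f$ *predictable* if $f_t(z)$ is a measurable function of $(z_1,\dots,z_{t-1},z)$. Put $J=\lfloor\log_4n\rfloor$.

For independent data one could condition on the inputs and split them along their principal components. Here the principal components depend on the future. The next lemma gives a predictable substitute. Each of its levels uses the device of freezing large eigendirections, which comes from online principal component analysis [5, 7].

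**Lemma 2.** *There are predictable vector-valued functions $\mathbf v^0,\dots,\mathbf v^J$, and subspaces $V^l_1\subseteq\dots\subseteq V^l_n$ for $0\le l\le J$, with $V_t^l$ determined by $z_1,\dots,z_{t-1}$, such that on every path:*

1. *$\mathbf x=\sum_{l=0}^J\mathbf v_t^l(z)$ for all $t$ and all $z=(\mathbf x,k)$;*
2. *$\|\mathbf a^T\mathbf v^l\|_\mu\le\sqrt2\,2^{-l}\|\mathbf a\|_2$ for all $\mathbf a\in\mathbb R^m$;*
3. *$\mathbf v_t^l(z)\in V_t^{l+1}$ for $l<J$;*
4. *the dimensions $N_l=\dim V_n^l$ satisfy $\sum_l4^{-l}N_l\le1$.*

*Proof.* Set $\mathbf x^J_t(z)=\mathbf x$, and treat the levels in the order $l=J,\dots,0$. At level $l$, start with $\Sigma_0=0$. For $t=1,\dots,n$, let $V_t^l$ be spanned by the eigenvectors of $\Sigma_{t-1}$ with eigenvalue greater than $4^{-l}$. Let $P_t$ be the orthogonal projection onto $V_t^l$, and set

$$\mathbf v_t^l=(I-P_t)\mathbf x_t^l,\qquad \mathbf x_t^{l-1}=P_t\mathbf x_t^l,\qquad \Sigma_t=\Sigma_{t-1}+\frac1{2n}\int\mathbf v_t^l(\mathbf v_t^l)^T\,d(D_t+\delta_{z_t}).$$

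The functions so defined are predictable and have Euclidean norm at most 1.

The increment $\Sigma_t-\Sigma_{t-1}$ is positive semidefinite, vanishes on $V_t^l$, and has trace at most $1/n\le4^{-l}$. So the block of $\Sigma_{t-1}$ on $V_t^l$ is unchanged, and the complementary block has norm at most $2\cdot4^{-l}$ after the update. By induction the spaces $V_t^l$ increase and $\Sigma_n\preceq2\cdot4^{-l}I$. Since $\Sigma_n=\mu(\mathbf v^l(\mathbf v^l)^T)$, claim 2 follows.

At level 0 we have $\operatorname{tr}\Sigma_t\le1$, so $P_t=0$ and $\mathbf x_t^{-1}=0$. This gives claim 1.

For claim 3, use induction on $t$. By construction $\mathbf x_t^l(z)\in V_t^{l+1}$. By the induction hypothesis the range of the level-$l$ matrix $\Sigma_{t-1}$ lies in $V_t^{l+1}$, hence so does $P_t\mathbf x_t^l(z)$. The difference of these two vectors is $\mathbf v_t^l(z)$.

Finally, $4^{-l}N_l\le\operatorname{tr}\Sigma_n=\mu(\|\mathbf v^l\|_2^2)$. Pythagoras' theorem at each level gives $\sum_l\|\mathbf v_t^l(z)\|_2^2=\|\mathbf x\|_2^2\le1$, and claim 4 follows. □

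### 3.2 Error analysis

We use PAC-Bayesian chaining, in the manner of [1]. A *dictionary* is a bounded, jointly measurable family $(f_\theta)$ of predictable functions, with a prior $\pi$ on the index $\theta$ that does not depend on the data. The first tool is standard: it combines a self-normalised martingale inequality [6] with a change of measure [16].

**Lemma 3.** *Fix a dictionary, $v>0$ and $\alpha\ge1$. With probability at least $1-e^{-\alpha}$, every distribution $Q$ with $\mathbb E_Q\|f_\theta\|_\mu^2\le v^2$ satisfies*

$$|\Delta(\mathbb E_Qf_\theta)|\le Cv\sqrt{\frac{\mathrm{KL}(Q\|\pi)+\alpha}{n}}. \tag{6}$$

*Proof.* Fix $\eta\in\mathbb R$ and $f=f_\theta$, and condition on the past. Let $z,z'$ be independent with law $D_t$, and put $Y=\eta(f_t(z')-f_t(z))$. Jensen's inequality in $z'$ and the symmetry of $Y$ give

$$\mathbb E\exp\Big(\eta\big(D_tf_t-f_t(z)\big)-\eta^2\big(D_tf_t^2+f_t(z)^2\big)\Big)\le\mathbb Ee^{Y-Y^2/2}=\mathbb E\big[e^{-Y^2/2}\cosh Y\big]\le1 .$$

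Iterating over $t$, we see that $U_\eta=\int\exp\big(n\eta\Delta(f_\theta)-2n\eta^2\|f_\theta\|_\mu^2\big)\,d\pi$ has mean at most 1.

Put $\eta_i=v^{-1}\sqrt{(i+\alpha)/n}$ for $i\ge1$. By Markov's inequality, with probability at least $1-e^{-\alpha}$ we have $U_{\pm\eta_i}\le e^{\alpha+2i}$ for all $i$. Take $i=\lfloor\mathrm{KL}(Q\|\pi)\rfloor+1$. The inequality $\mathbb E_Q\xi\le\mathrm{KL}(Q\|\pi)+\log\mathbb E_\pi e^\xi$ then yields $n\eta_i|\mathbb E_Q\Delta(f_\theta)|\le5(i+\alpha)$, which implies (6). □

We say that $Q$ *approximates $f$ with error $\varepsilon$ and cost $K$* if $\mathbb E_Q\|f_\theta-f\|_\mu^2\le\varepsilon^2$ and $\mathrm{KL}(Q\|\pi)\le K$. Its *mean* is $\mathbb E_Qf_\theta$. Dictionaries and errors will be fixed in advance, whereas $f$, $Q$ and $K$ may depend on the sample.

Given two dictionaries and errors $\varepsilon,\varepsilon'$, apply Lemma 3 to the differences of their members, with the product prior. With probability at least $1-e^{-\alpha}$, any two approximations of a common function with these errors, costs $K,K'$ and means $F,F'$ satisfy

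$$|\Delta(F-F')|\le C(\varepsilon+\varepsilon')\sqrt{\frac{K+K'+\alpha}{n}}. \tag{7}$$

The next lemma bounds the costs of approximating a linear function at all scales together. It plays the role that the ellipsoid theorem [19] plays for fixed inputs.

**Lemma 4.** *There are countable dictionaries, one for each $0\le j\le J$, with the following property. On every path and for every $\|\mathbf w\|_2\le1$, the function $\mathbf w^T\mathbf x$ is approximated by a point mass in the $j$-th dictionary with error $5\cdot2^{-j}$ and cost $K_j$, where $\sum_j4^{-j}K_j\le C$.*

*Proof.* For $l<J$, build an orthonormal basis of $V_n^{l+1}$ by Gram–Schmidt, appending vectors whenever $V_t^{l+1}$ grows. Let $\bar{\mathbf v}_t^l(z)$ be the coordinate sequence of $\mathbf v_t^l(z)$ in this basis, padded with zeros. By claim 3 of Lemma 2, its coordinates along vectors appended after time $t$ vanish. Hence $\bar{\mathbf v}^l$ is predictable. Moreover $\mathbf w^T\mathbf v^l=\bar{\mathbf w}_l^T\bar{\mathbf v}^l$ for some $\bar{\mathbf w}_l$ in the unit ball of $\mathbb R^{N_{l+1}}$.

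For each $N\ge0$ and $l<j$, fix a $4^{l-j}$-net of the unit ball of $\mathbb R^N$ with at most $(3\cdot4^{j-l})^N$ points. The $j$-th dictionary consists of the functions $\sum_{l<j}\mathbf a_l^T\bar{\mathbf v}^l$, where each $\mathbf a_l$ is a point of such a net. Independently for each $l$, the prior chooses $N$ with probability $2^{-N-1}$ and then a uniform point of the corresponding net.

Given the path and $\mathbf w$, choose $N=N_{l+1}$ and the net point nearest to $\bar{\mathbf w}_l$. By claims 1 and 2 of Lemma 2, the error is at most

$$\sqrt2\sum_{l<j}2^{-l}4^{l-j}+\sqrt2\sum_{l\ge j}2^{-l}\le5\cdot2^{-j}.$$

The cost is at most $K_j=j+4\sum_{l<j}(j-l)N_{l+1}$. Exchanging the order of summation gives $\sum_j4^{-j}K_j\le C+C\sum_l4^{-l}N_l$, and claim 4 completes the proof. □

Let $\Phi$ be the set of functions $\phi(u,k)$ on $\mathbb R\times\{0,1\}$ that vanish at $u=0$, are 1-Lipschitz in $u$, and are constant in $u$ on each of $(-\infty,-2]$ and $[2,\infty)$. For $0<r\le1$, the piecewise linear functions with slopes $\pm1$ on a grid of $[-2,2]$ of mesh of order $r$ give a supremum-norm $r$-net $\Phi_r\subset\Phi$ with $\log|\Phi_r|\le C/r$.

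The main step shows that only a window of scales contributes more than a constant. Scales above the mean absolute loss are controlled by thresholding, and scales at which the loss is smooth are controlled by cancellation. Related ideas for independent data are the small-loss bounds of [18] and the Gaussian smoothing of [9, 11].

**Lemma 5.** *Fix integers $0\le p\le q\le b\le J$ and $\alpha\ge1$. With probability at least $1-e^{-\alpha}$, the bound*

$$\sqrt n\,|\Delta(f)|\le C\big(\sqrt{b-q+1}+2^{-p}\sqrt\alpha\,\big) \tag{8}$$

*holds for every $f(\mathbf x,k)=\phi(\mathbf w^T\mathbf x,k)$, with $\|\mathbf w\|_2\le1$ and $\phi\in\Phi$, such that*

- *$\|f\|_\mu\le2^{-p}$ and $\mu(|f|)\le2^{-q}$;*
- *either $b=J$, or $\phi'$ is $2^b$-Lipschitz.*

*Proof.* Put $\hat{\mathbf x}=(\mathbf x,\sqrt{1-\|\mathbf x\|_2^2})$. By the *Gaussian pair of width $r$* we mean the prior $N(0,r^2I)$ and the distribution $N((\mathbf w,0),r^2I)$ for $\theta\in\mathbb R^{m+1}$. Their divergence is at most $1/(2r^2)$. Under the latter, for each $\mathbf x$ we have $\theta^T\hat{\mathbf x}=\mathbf w^T\mathbf x+rZ$ with $Z$ standard normal. We give each $\Phi_r$ the uniform prior, and write $\phi_r$ for a point of $\Phi_r$ nearest to $\phi$.

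We first construct an approximation of $f$ at each level $p\le j\le b$. Write $r=2^{-j}$.

*Levels $q\le j\le b$.* Compose $\phi_r$ with the approximation of Lemma 4. The error is $\varepsilon_j=6\cdot2^{-j}$, and the choice of $\phi_r$ adds $C2^j$ to the cost. Hence the costs still satisfy $\sum_j4^{-j}K_j\le C$, and by Cauchy–Schwarz

$$\sum_{j=q}^b\varepsilon_j\sqrt{K_j}\le C\sqrt{b-q+1}. \tag{9}$$

*Levels $p\le j<q$.* Put $d=2^{-q}<r$ and $T=r\sqrt{r/d}$, and let $\tau(u)=\operatorname{sign}(u)\max(|u|-T,0)$. We use the function $\tau(\phi_r(\theta^T\hat{\mathbf x},k))$ with the Gaussian pair of width $r$. The cost is $K_j\le C4^j$.

At each point of $\mathcal Z$ this function equals $\tau(f+\xi)$, where $|\xi|\le r(1+|Z|)$. Since $\tau$ is 1-Lipschitz and vanishes on $[-T,T]$,

$$|\tau(f+\xi)-f|\le\min(|f|,T)+|\xi|\,\mathbf 1\{|f|>T/2\}+|\xi|\,\mathbf 1\{|\xi|>T/2\}.$$

Square this and integrate over $\theta$ and $\mu$. Using $\mu(|f|)\le d$ and Markov's inequality, the squared error is at most

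$$C\Big(dT+\frac{r^2d}{T}+\frac{r^3}{T}\Big)\le Cr^2\sqrt{d/r}.$$

So we may take $\varepsilon_j=C2^{-j}2^{-(q-j)/4}$, and then

$$\sum_{p\le j<q}\varepsilon_j\sqrt{K_j}\le C. \tag{10}$$

*Joining the levels.* Let $F_j$ be the mean of the level-$j$ approximation. At every level $K_j\le C4^j$ and $\varepsilon_j\le C2^{-j}$, and consecutive errors are within a constant factor of each other. Apply (6) to $F_p$ with $v=2^{-p}+\varepsilon_p$, and apply (7) to each $F_j-F_{j-1}$ for $p<j\le b$. At level $j$ use the confidence parameter $\alpha+j+1$. We have $\sum_{j\ge p}2^{-j}\sqrt{\alpha+j+1}\le C(1+2^{-p}\sqrt\alpha)$. Together with (9) and (10), this shows that $F_b$ satisfies (8).

If $b=J$, then $|\Delta(f-F_b)|\le2\varepsilon_J\le C/\sqrt n$, and we are done.

*Levels beyond $b$.* Suppose now that $\phi'$ is $2^b$-Lipschitz. Let $G_s$ denote convolution in $u$ with $N(0,s)$. Taylor's formula gives $\|G_s\phi-\phi\|_\infty\le2^{b-1}s$. For $j\ge b$, put $\beta_j=2^b4^{-j}$ and

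$$F_j^*(\mathbf x,k)=(G_{4^{-j}}\phi_{\beta_j})(\mathbf w^T\mathbf x,k).$$

Then $F_j^*\to f$ uniformly.

The function $F_b^*$ is the mean of $\phi_{\beta_b}(\theta^T\hat{\mathbf x},k)$ under the Gaussian pair of width $2^{-b}$. This approximates $f$ with error $C2^{-b}$ and cost $C4^b$. So (7), with confidence parameter $\alpha+b+2$, gives

$$\sqrt n\,|\Delta(F_b^*-F_b)|\le C(1+2^{-b}\sqrt\alpha).$$

For $j>b$, the semigroup property of $G_s$ shows that $F_j^*-F_{j-1}^*$ is the mean of $\chi_j(\theta^T\hat{\mathbf x},k)$ under the Gaussian pair of width $2^{-j}$, where

$$\chi_j=\phi_{\beta_j}-G_{3\cdot4^{-j}}\phi_{\beta_{j-1}},\qquad \|\chi_j\|_\infty\le\beta_j+\beta_{j-1}+\tfrac32\beta_j\le7\beta_j .$$

The corresponding dictionary is indexed by $\theta$ and two net points, and the divergence is at most $C4^j$. So (6), with $v=7\beta_j$ and confidence parameter $\alpha+j+2$, gives

$$\sqrt n\,|\Delta(F_j^*-F_{j-1}^*)|\le C2^{b-j}(1+2^{-b}\sqrt\alpha).$$

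Summing over $j>b$ proves (8). The failure probabilities add up to at most $e^{-\alpha}\sum_{i\ge1}e^{-i}<e^{-\alpha}$. □

We now return to general $R$ and $\lambda$ and prove the main result.

**Theorem 1.** *Let $S$ have any joint law on $\mathcal Z^n$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $h=(\mathbf w,\Gamma)\in\mathcal H$ satisfies*

$$|L_D(h)-L_S(h)|\le C\rho_\Gamma\lambda R\sqrt{\frac{\log(e+\mathcal E(h))}{n}}+Cc_\Gamma\sqrt{\frac{\log(2/\delta)}{n}}. \tag{11}$$

*In particular, let $h_S=(\hat{\mathbf w},\hat\Gamma)$ minimise $L_S$ over $\|\mathbf w\|_2\le\lambda$ and over any set of admissible matrices $\Gamma$. Then, on the same event,*

$$L_D(h_S)\le L_S(h_S)+C\rho_{\hat\Gamma}\frac{\lambda R}{\sqrt n}+Cc_{\hat\Gamma}\sqrt{\frac{\log(2/\delta)}{n}}. \tag{12}$$

*Proof.* Divide inputs by $R$ and weights by $\lambda$, so that the score is $B\mathbf w^T\mathbf x$. Put

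$$b=\min\{J,\lceil\log_2\max(1,B)\rceil\},\qquad \alpha=\log(6/\delta).$$

Apply Lemma 5 to every pair $0\le p\le q\le b$, with confidence parameter $\alpha+p+b-q$. The total failure probability is at most $e^{-\alpha}(1-1/e)^{-2}<\delta/2$. We work on the event that all these bounds hold.

Take any $h$ and write $\rho=\rho_\Gamma$. If $\rho=0$ then $g=0$, and only the last paragraph of the proof is needed. Otherwise define $\phi(u,k)=g(Bu,k)/(\rho B)$ for $|u|\le1$. Extend it by letting $\phi'$ go linearly to zero on $1\le|u|\le2$ and vanish beyond. By Lemma 1, $\phi\in\Phi$ and $\phi'$ is $\max(1,B)$-Lipschitz, so the second condition of Lemma 5 holds. With $f(\mathbf x,k)=\phi(\mathbf w^T\mathbf x,k)$ we have

$$L_D(h)-L_S(h)=\rho B\,\Delta(f)+\big(L_D(h_0)-L_S(h_0)\big). \tag{13}$$

Let $p$ and $q$ be the largest integers in $[0,b]$ with $\sup_{\mathcal Z}|f|\le2^{-p}$ and $\mu(|f|)\le2^{-q}$ respectively. They exist because $|f|\le1$, and $p\le q$. Writing $X=\sqrt n\,|\Delta(f)|$, we obtain

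$$X\le C\big(\sqrt{b-q+1}+2^{-p}\sqrt\alpha\,\big). \tag{14}$$

Next we bound $b-q$. Suppose that $q<b$. Then $B>1$, so $2^b\le\min(\sqrt n,2B)$, and the maximality of $q$ gives $2^{b-q}<2^{b+1}\mu(|f|)$. By Lemma 1, $f\ge-5/B$, so $|f|\le f+10/B$. Also $\mu(f)$ is the midpoint of the empirical and conditional averages of $f$, and the smaller of these is at most $\mathcal E(h)/(\rho B)$. Therefore

$$2^b\mu(|f|)\le2^b\Big(\frac{\mathcal E(h)}{\rho B}+\frac{|\Delta(f)|}2+\frac{10}B\Big)\le\frac{2\mathcal E(h)}\rho+\frac X2+20 .$$

If $A\le1$ then $\mathcal E(h)\le A\le5\rho$, and otherwise $\rho\ge1/5$. So $\mathcal E(h)/\rho\le5(1+\mathcal E(h))$. Whether or not $q<b$, it follows that

$$b-q+1\le C\log\big(e+\mathcal E(h)+X\big)\le C\log\big(e+\mathcal E(h)\big)+CX .$$

Insert this into (14) and use $C\sqrt X\le X/2+C^2/2$. The result is

$$X\le C\Big(\sqrt{\log(e+\mathcal E(h))}+2^{-p}\sqrt\alpha\Big). \tag{15}$$

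There are three cases for the last term.

- If $p<b$, then $\rho B2^{-p}<2\rho B\sup|f|\le2c_\Gamma$.
- If $p=b<J$, then $\rho B2^{-p}\le\rho\min(1,B)\le e\,c_\Gamma$ by Lemma 1.
- If $p=J$, then $X\le2\sqrt n\,2^{-J}\le4$ directly.

In each case $\rho B|\Delta(f)|$ is bounded by the right-hand side of (11).

Finally, $l(h_0,\mathbf x,k)$ is an affine function of $k$ alone, with slope at most $c_\Gamma$ in absolute value. By the Azuma–Hoeffding inequality, the function $(\mathbf x,k)\mapsto k$ has $|\Delta|\le\sqrt{\log(4/\delta)/(2n)}$ with probability at least $1-\delta/2$. This bounds the last term of (13) for all $\Gamma$ at once, and proves (11). An ERM has $\mathcal E(h_S)=0$, which gives (12). □

For a fixed $\Gamma$, the last term of (13) has mean zero and does not depend on $\mathbf w$. Also $\mathcal E(h)\le\min(A,B)$ by Lemma 1. Integrating the tail bound (15), with $2^{-p}\le1$, therefore gives, for every $H\in[0,\infty]$,

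$$\mathbb E\sup_{\|\mathbf w\|_2\le\lambda,\ \mathcal E(h)\le H}\big(L_D(h)-L_S(h)\big)\le C\rho_\Gamma B\sqrt{\frac{\log(e+\min\{H,A,B\})}{n}}. \tag{16}$$

Because the process is arbitrary, this has a consequence for individual sequences. The rLR loss is in general not convex, yet it admits the same order of regret as a convex Lipschitz loss.

**Corollary 1.** *Fix $\Gamma$. In the online game where a randomised learner chooses $\|\mathbf w_t\|_2\le\lambda$ and an adaptive adversary chooses $z_t\in\mathcal Z$ without seeing $\mathbf w_t$, the minimax expected regret for the loss (2) over $n$ rounds is at most $C\rho_\Gamma B\sqrt n$.*

*Proof.* For compact action sets and a continuous loss, the minimax theorem of [14] identifies this regret with the supremum, over all laws of $S$, of

$$\mathbb E\Big[\sum_t\min_{\mathbf w}D_t\,l(h,\cdot)-\min_{\mathbf w}\sum_tl(h,z_t)\Big].$$

The expression in brackets is at most $n(L_D(h_S)-L_S(h_S))$. Apply (16) with $H=0$. □

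## 4 Lower Bounds

We now show that the logarithm in (11) is necessary. The construction merges pairs of directions repeatedly. Each merger fixes only a relative sign of two coordinates of $\mathbf w$, so the whole norm of $\mathbf w$ can be used again at the next stage.

**Lemma 6.** *Let $\mathcal I$ be a set of $L\ge1$ consecutive non-negative integers with $L2^{\max\mathcal I}\le n$, and put $r_j=B2^{-j/2}$. Let $\kappa>0$, and let $\varphi:\mathbb R\to\mathbb R$ satisfy $\varphi(0)=0$ and $\varphi(r_j)+\varphi(-r_j)\ge2\kappa r_j$ for $j\in\mathcal I$. Then there are a process $\mathbf x_1,\dots,\mathbf x_n$ in a Euclidean unit ball and a sample-dependent $\mathbf w$ of norm $B$ such that $|\mathbf w^T\mathbf x_t|\le r_{\min\mathcal I}$ for all $t$, and*

$$\mathbb E\,\Delta\big(\mathbf x\mapsto\varphi(\mathbf w^T\mathbf x)\big)\ge\frac{\kappa B}4\sqrt{\frac Ln}.$$

*Proof.* Work in dimension $2^{\max\mathcal I+1}$, and run through $j\in\mathcal I$ in decreasing order. Stage $j$ starts with $2^{j+1}$ orthonormal vectors, grouped into $2^j$ pairs. For each pair $(\mathbf a,\mathbf a')$, put $\mathbf u_\pm=(\mathbf a\pm\mathbf a')/\sqrt2$, and draw

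$$n_j=\lfloor n/(L2^j)\rfloor\ge n/(L2^{j+1})$$

inputs. Each is obtained by choosing one of the axes $\mathbf u_+,\mathbf u_-$ uniformly and multiplying it by an independent random sign. Keep the axis that was chosen less often, with ties going to $\mathbf u_+$, and discard the other. The $2^j$ kept vectors start the next stage. Any inputs left after the last stage are zero.

Let $\mathbf w$ be $r_{\min\mathcal I}$ times the sum of the vectors kept at the last stage, so that $\|\mathbf w\|_2=B$. By induction on increasing $j$, the vector $\mathbf w$ is a combination of the vectors kept at stage $j$ with coefficients $\pm r_j$. In particular, it is orthogonal to those discarded at that stage.

Condition on all choices of axes. These determine $\mathbf w$ and leave the signs independent and uniform. Consider a pair at stage $j$, and let $Y$ be the difference between the counts of its two axes. The kept axis was chosen $(n_j-|Y|)/2$ times, while each $D_t$ gives it probability $1/2$. Hence the conditional expectation of this pair's contribution to $n\Delta$ is

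$$\frac{\varphi(r_j)+\varphi(-r_j)}2\cdot\frac{|Y|}2\ge\frac{\kappa r_j|Y|}2 .$$

Khintchine's inequality gives $\mathbb E|Y|\ge\sqrt{n_j/2}$. So each stage contributes at least $2^{j-1}\kappa r_j\sqrt{n_j/2}\ge\frac14\kappa B\sqrt{n/L}$ in expectation. Sum over the $L$ stages and divide by $n$. □

**Theorem 2.** *Fix any admissible $\Gamma$, any $H\in[0,\infty]$ and any $n\ge B^2$. The supremum of the left-hand side of (16), over all dimensions and all laws of $S$, is within universal constant factors of*

$$\rho_\Gamma B\sqrt{\frac{\log(e+\min\{H,A,B\})}{n}}.$$

*Moreover, there is a law under which every ERM satisfies $L_D(h_S)-L_S(h_S)\ge\rho_\Gamma B/(4e\sqrt n)$.*

*Proof.* The upper bound is (16). For the lower bounds, take $R=1$ and $\lambda=B$, and give every point a label $k$ with $A_k=A$. The claims are trivial if $A=0$, so assume $A>0$. Negating the inputs if necessary, we see from (5) that the loss is $\psi_A(\mathbf w^T\mathbf x)$ plus a constant.

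We prove the statement about ERM first. Let $\mathbf x_t=\pm\mathbf e_t\in\mathbb R^n$ with independent uniform signs, and put $u_t=\hat{\mathbf w}^T\mathbf x_t$. Since $\psi_A$ is strictly increasing, an ERM has $u_t\le0$ for all $t$. It also fits at least as well as the weight vector whose scores all equal $-B/\sqrt n$. Hence, by Lemma 1,

$$L_D(h_S)-L_S(h_S)=\frac1{2n}\sum_t\big(\psi_A(-u_t)-\psi_A(u_t)\big)\ge\frac{\psi_A(0)-\psi_A(-B/\sqrt n)}2\ge\frac{\rho_\Gamma B}{4e\sqrt n}.$$

Put $M=\min\{H,A,B\}$. As $\mathcal E(h_S)=0$, this also proves the first statement when $M<25$.

For $M\ge25$, apply Lemma 6 with $\varphi=\psi_A-\psi_A(0)$ and $\mathcal I=\{j\ge0:\sqrt M\le r_j\le M\}$. Here $\lfloor\log_2M\rfloor\le L\le M$ and $2^{\max\mathcal I}\le B^2/M$, so $L2^{\max\mathcal I}\le n$. For $5\le r\le A$ we have $\psi_A(r)\ge r-\log2$, and thus

$$\varphi(r)+\varphi(-r)\ge r-3\log2\ge r/2 .$$

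So we may take $\kappa=1/4$. All scores on the sample are at most $M$ in absolute value, so the resulting hypothesis has $\mathcal E(h)\le M\le H$. Its expected gap is at least $(B/16)\sqrt{\lfloor\log_2M\rfloor/n}$. □

For example, if one flipping probability is zero then $A=\infty$. The worst-case uniform deviation then has order $B\sqrt{\log(e+B)/n}$, while the deviation at the ERM has order $B/\sqrt n$. For i.i.d. data both are $O(B/\sqrt n)$.

The same tools settle the contraction question for the Euclidean ball. Let $s_1,\dots,s_n$ be independent uniform signs, and define the sequential Rademacher complexity

$$\mathfrak R_n(\varphi)=\sup\ \mathbb E\sup_{\|\mathbf w\|_2\le1}\frac1n\sum_ts_t\,\varphi(\mathbf w^T\mathbf x_t).$$

The outer supremum is over all dimensions and all rules $\mathbf x_t=\mathbf x_t(s_1,\dots,s_{t-1})$ with values in the unit ball. For the identity map, orthogonality of martingale differences gives $\mathfrak R_n\le1/\sqrt n$.

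**Theorem 3.** *Every 1-Lipschitz $\varphi$ satisfies $\mathfrak R_n(\varphi)\le C\sqrt{\log(en)/n}$. For $\varphi(u)=|u|$,*

$$\mathfrak R_n(\varphi)\ge\frac14\sqrt{\frac{1+\lfloor\log_4n\rfloor}{n}}.$$

*Proof.* For the upper bound, regard $\tilde y_t=(1+s_t)/2$ as the label. Put $\phi(u,k)=(1-2k)(\varphi(u)-\varphi(0))$ on $[-1,1]$, extended by constants. The corresponding $f$ has $D_tf=0$, so

$$\Delta(f)=\frac1n\sum_ts_t\big(\varphi(\mathbf w^T\mathbf x_t)-\varphi(0)\big).$$

Apply Lemma 5 with $p=q=0$ and $b=J$, and integrate the tail.

For the lower bound, run the stages of Lemma 6 with $B=1$ and $\mathcal I=\{0,\dots,J\}$. This is allowed since $(J+1)2^J\le4^J\le n$. For each pair, now present $\mathbf u_+$ exactly $n_j$ times, and let $Y$ be the sum of the corresponding signs $s_t$. Keep $\mathbf u_+$ if $Y>0$, and $\mathbf u_-$ otherwise. The pair contributes $r_j\max(Y,0)$, whose mean is $r_j\mathbb E|Y|/2$. The calculation in Lemma 6 then applies with $\kappa=1$. □

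## 5 Conclusion and Future Work

The error bound of [4] holds, up to a universal constant, without independence, stationarity or mixing, and with the flipping probabilities fitted to the data. Its leading term carries the factor $\rho_\Gamma$, which is of optimal order for every $\Gamma$. Dependence does increase the uniform deviation, but only at hypotheses that fit much worse than the zero vector, and an ERM is never one of these.

We have not optimised the universal constant, so for an i.i.d. sample and a fixed $\Gamma$ the classical argument remains numerically preferable. The risk in (3) averages over the conditional distributions that were actually encountered, and passing to a different test distribution requires a discrepancy term as in [8]. Corollary 1 is not constructive. It remains to find an explicit online algorithm with that regret, and to obtain sharp bounds for more than two classes under dependence.
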